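# Communication Complexity of Convex Optimization with Coupled Constraints

Claude

*Autonomous unpublished manuscript*

*Several processors are to solve a feasible convex program on $[0,1]^n$. The objective and each of the $m$ constraints is a bounded sum of convex functions, and each processor knows one term of every sum. Checking the feasibility of a single point then requires $\Omega(m)$ bits, and a cutting-plane method visits about $n\log(1/\varepsilon)$ points. We show that these two quantities need not be multiplied. With shared randomness, and with probability at least $2/3$, a point that is feasible and optimal within $\varepsilon$ can be found with $(m+n^2)\log(1/\varepsilon)$ bits per link, up to factors polylogarithmic in $m$, $n$, $\log(1/\varepsilon)$, and the number of processors. On tree networks, this is optimal within polylogarithmic factors when $m\ge n^2$ and $1/\varepsilon$ is polynomially bounded.*

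## I. INTRODUCTION

Consider $K\ge2$ processors $P_1,\dots,P_K$ located at the nodes of a connected network. Processor $P_i$ knows continuous convex functions $f_i,g_{i1},\dots,g_{im}$ on $[0,1]^n$. Together they are to solve the problem

$$\text{minimize } f(x)=\sum_{i=1}^K f_i(x)\quad\text{subject to}\quad g_j(x)=\sum_{i=1}^K g_{ij}(x)\le0,\quad j=1,\dots,m. \tag{1.1}$$

We call these constraints *coupled*, since in general no processor can tell by itself whether one of them holds. We assume that $|f|\le1$ and $|g_j|\le1$ on $[0,1]^n$, and that (1.1) is feasible, with optimal value $f^*$. No smoothness is required. For $0<\varepsilon\le1/2$, an *$\varepsilon$-solution* is a point $x\in[0,1]^n$ such that $f(x)\le f^*+\varepsilon$ and $g_j(x)\le\varepsilon$ for every $j$.

The processors exchange binary messages over the links. Local computation is free, and there is a common source of randomness, independent of the input. A protocol is admissible if, on every input, $P_1$ obtains an $\varepsilon$-solution with probability at least $2/3$. Its cost is the worst-case number of bits carried by any one link. We denote by $C(m,n;\varepsilon)$ the least cost of an admissible protocol on the given network.

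Our main result (Proposition 5.2) is that

$$C(m,n;\varepsilon)=O\Big(\big[(m+n)\,\ell^{3}\log K+n^2\log(nK)\big]\log\frac1\varepsilon\Big),\qquad \ell=\Theta\Big(\log\Big(4mn\log\frac1\varepsilon\Big)\Big). \tag{1.2}$$

Three comments may help in reading this bound.

(i) The dimension enters the cost of a constraint only through logarithms. An affine constraint has $n+1$ coefficients, and a nonlinear one may be far more complicated. Yet, when $1/\varepsilon$ is polynomially bounded, each costs a polylogarithmic number of bits on average, over the entire computation.

(ii) Two processors need $\Omega(m)$ bits merely to check one given point. For $m\ge n^2$ and polynomially bounded $1/\varepsilon$, optimizing is therefore about as cheap as checking once. It is much cheaper than checking $n$ given points, which takes $\Omega(mn)$ bits when $\varepsilon<1/n$.

(iii) The bound concerns randomized protocols. We do not settle the deterministic case, and we do not prove that the term $n^2$, or the factor $\log(1/\varepsilon)$ multiplying $m$, is necessary.

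### Related Research

Tsitsiklis and Luo (1987) introduced the problem of minimizing $f_1+f_2$ with few binary messages. For Lipschitz functions they obtained a deterministic upper bound of $O(n^2\log(1/\varepsilon)\log(n/\varepsilon))$. At the end of their paper they proposed two extensions: more than two processors, and constraints of the form $g_1(x)+g_2(x)\le0$. Problem (1.1) combines the two.

Later work on the bit complexity of constrained problems mostly assumes that each row of the data is held by one processor (Braverman *et al.*, 2019; Vempala *et al.*, 2020; Ghadiri *et al.*, 2024). The owner of a constraint notices a violation without communicating, so the difficulty studied here does not arise. Additively split data are treated by Li *et al.* (2023) for $\ell_p$ regression with $p\le2$, where sketching essentially removes the dependence on the number of rows. Proposition 2.1 shows that this dependence cannot be removed for inequalities.

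Standard methods lead to bounds in which $m$ is multiplied by a power of $n$. Cutting-plane methods and the reweighting method of Clarkson (1995) examine all constraints in each of about $n$ iterations, up to logarithms. For linear programs, the interior-point method of Lee and Sidford (2014) updates all slacks in each of about $n^{1/2}$ iterations.

The closest earlier idea is that of van den Brand *et al.* (2020). They solve dense linear programs in time $mn+n^3$, up to logarithms, by using sketches to locate the few slacks that change appreciably along the central path. Their method might be adaptable to our model when the constraints are affine, but it relies on linear structure that (1.1) lacks. We know of no earlier communication bound for (1.1) in which the coefficient of $m$ is polylogarithmic in both $n$ and $1/\varepsilon$.

Several of our tools are borrowed. Section III uses standard ideas: randomized comparison of sums (Nisan, 1993; Viola, 2015), stable sketches (Indyk, 2006), dyadic search for large coordinates (Cormode and Muthukrishnan, 2005), and precision sampling (Andoni *et al.*, 2011). The counters of Section IV resemble those of Morris (1978). Section V uses levels as in Lemaréchal *et al.* (1995), an inner and an outer point as in Ben-Ameur and Neto (2007), shallow cuts as in Bertsimas and Vempala (2004), and cuts rounded in normalized coordinates as in Vempala *et al.* (2020). The main new ingredient is the amortization of Proposition 4.1.

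### Outline

Section II gives lower bounds and explains why the obvious protocol is expensive. Section III collects some operations on vectors that are split among the processors. In Section IV we show how to process a long sequence of trial points at about the cost of checking one, provided that we are prepared to accept a convex combination of them. Section V combines this with the method of centers of gravity and proves (1.2). Section VI discusses extensions and open questions.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\log$ is to base 2, and bits are counted per link.

## II. LOWER BOUNDS AND A NAIVE UPPER BOUND

We use the following theorem on set disjointness (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). If two parties hold $a,b\in\{0,1\}^r$, then deciding with error at most $1/3$ whether $a_j=b_j=1$ for some $j$ requires $\Omega(r)$ bits, even with shared randomness.

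**PROPOSITION 2.1.** *Suppose that the network is a tree.*

(i) *If $\varepsilon\le1/4$, then $C(m,n;\varepsilon)=\Omega(m)$ for every $n\ge1$.*

(ii) *Let $1\le r\le n$ and $\varepsilon<1/r$. Deciding whether $r$ given points are all feasible, or whether one of them violates a constraint by more than $\varepsilon$, requires $\Omega(mr)$ bits.*

*Both statements hold even if all functions are linear.*

*Proof.* Deleting a link divides the processors into two groups. We regard each group as one party and give nonzero functions to one processor in each.

(i) Let $f(x)=-x_1$ and $g_j(x)=a_jx_1+(b_j-1)x_1$. If $a$ and $b$ are disjoint, every $\varepsilon$-solution has $x_1\ge3/4$. Otherwise every $\varepsilon$-solution has $x_1\le1/4$.

(ii) For $a,b\in\{0,1\}^{m\times r}$, let $g_j(x)=r^{-1}\sum_{k\le r}(a_{jk}+b_{jk}-1)x_k$. If $a$ and $b$ are disjoint, the first $r$ unit vectors are feasible. Otherwise one of them violates a constraint by $1/r$. ∎

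For Lipschitz functions, the center-of-gravity protocol of Tsitsiklis and Luo extends to (1.1) in an obvious way. At each of $O(n\log(1/\varepsilon))$ trial points, the processors evaluate all constraints and then exchange one subgradient. This takes $O((mn+n^2)\log(1/\varepsilon)\log(nK/\varepsilon))$ bits.

Proposition 2.1(ii) shows that a better general-purpose feasibility test cannot remove the term $mn$. We will instead leave the feasibility of many trial points undecided.

## III. OPERATIONS ON SHARED VECTORS

A quantity is *public* if every processor knows it. A vector $v$ is *shared* if each $P_i$ knows a vector $v^i$ and $v=\sum_iv^i$. The image of a shared vector under a public affine map is again shared.

The terms $v^i$ may be much larger than their sum, so we transmit them modulo one. Let $a$ be a shared scalar, let $0<\delta<1$, and let $q=\lceil K/\delta\rceil$. The processors can add the integers $\lfloor qa^i\rfloor$ modulo $q$ along a spanning tree and broadcast the result. With $O(\log(K/\delta))$ bits they thus obtain a public $\hat a$ such that

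$$\operatorname{dist}(a-\hat a,\mathbb Z)\le\delta. \tag{3.1}$$

Let $\ell$ be a positive integer, to be chosen later.

**LEMMA 3.1.** *There is a test that takes a shared vector $v$ of any dimension, uses $O(\ell\log K)$ bits, and has the following property. Except with probability $e^{-\ell}$, it answers "large" if $\|v\|\ge1$ and "small" if $\|v\|\le1/20$.*

*Proof.* Draw a public standard Gaussian vector $\xi$, and apply (3.1) to $a=\langle\xi,v\rangle$ with $\delta=1/40$. Record a hit if $\operatorname{dist}(\hat a,\mathbb Z)\ge1/8$.

If $\|v\|\le1/20$, a hit requires $|a|\ge1/10$, which has probability less than $0.05$. If $\|v\|\ge1$, the density of $a$ is unimodal and at most $0.4$, so the density of $a$ modulo one is at most $1.4$. A miss requires $\operatorname{dist}(a,\mathbb Z)<3/20$, which has probability at most $0.42$.

Repeat the experiment $O(\ell)$ times, and answer "large" if at least a third of the repetitions are hits. Hoeffding's inequality gives the result. ∎

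Every test uses fresh randomness. Until the end of Section V we work with *ideal* tests, in which any answer contradicting the specification of Lemma 3.1 is replaced by the correct one. Thus "small" implies $\|v\|<1$, and "large" implies $\|v\|>1/20$.

**LEMMA 3.2.** *Let $v\in\mathbb R^d$ be shared, let $0<\alpha\le\beta$ be public, and suppose that $\|v\|\le\beta$.*

(i) *With $O(\log\log(4\beta/\alpha))$ tests, the processors can find a public $\sigma>\|v\|$ such that either $\sigma=\alpha$ or $\sigma<40\|v\|$.*

(ii) *Given such a $\sigma$ and $0<\rho\le1/2$, they can find a public $\hat v$ with $\|\hat v-v\|\le\rho\sigma$, using $O(d\log(dK/\rho))$ bits.*

*Proof.* (i) Let $\sigma_k=2^k\alpha$ for $k\ge0$. The test of $v/\sigma_k$ answers "small" once $\sigma_k\ge20\beta$. By bisection, find a $k$ for which the answer is "small," while either $k=0$ or the answer for $k-1$ is "large." Let $\sigma=\sigma_k$.

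(ii) The coordinates of $v/(4\sigma)$ lie in $(-1/4,1/4)$. Apply (3.1) to each of them with $\delta=\rho/(4\sqrt d)$, take the representatives in $[-1/2,1/2)$, and multiply by $4\sigma$. ∎

The next lemma samples coordinates according to their magnitudes. Its cost is governed by the expected size of the sample.

**LEMMA 3.3.** *Let $p\in\mathbb R^m$ be shared, with $|p_j|\le\beta$ for a public $\beta\ge1$, and suppose that $\ell\ge\log(2m)+\log\log(4\beta)$. Let $\mu=\sum_j\min\{1,|p_j|\}$. The processors can generate a public set $J\subset\{1,\dots,m\}$, together with the signs of $p_j$ for $j\in J$, such that the events $\{j\in J\}$ are independent and*

$$\min\{1,|p_j|\}\le\Pr(j\in J)\le20|p_j|. \tag{3.2}$$

*The expected number of tests is $O(\ell(1+\mu))$. All other communication amounts to $O(\log K)$ bits per test.*

*Proof.* Draw independent public variables $u_j$, uniform on $(0,1]$. Assign to each $j$ its own test of the scalar $p_j/u_j$, and define $J$ as the set of indices whose test would answer "large." Independence and (3.2) are immediate. We must find $J$ without performing all $m$ tests.

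Let $v_j=20p_j/u_j$, so that $|v_j|>1$ for $j\in J$. Place the indices at the leaves of a balanced binary tree. Starting at the root, test the restriction of $v$ to the indices below the current node, and visit the children if the answer is "large." Every element of $J$ is reached. At each leaf reached, perform the test assigned to that index.

A node with index set $I$ can be declared large only if $\sum_{j\in I}\min\{1,400v_j^2\}\ge1$. For $c\ge0$, integration gives $E\min\{1,c^2/u_j^2\}\le2\min\{1,c\}$. Taking $c=400|p_j|$, we see that each level contains at most $800\mu$ large nodes on average. The search therefore uses $O(1+\mu\log(2m))$ tests on average.

If $j\in J$, then $|p_j|>u_j/20$. Lemma 3.2, with $\alpha=u_j/20$ and $\rho=1/80$, determines the sign of $p_j$ using $O(\log\log(80\beta/u_j))$ tests and $O(\log K)$ further bits. When $u_j\ge1/m$ this is $O(\ell)$ tests, and $E|J|\le20\mu$. The event $u_j<1/m$ contributes $O(\ell/m)$ to the expectation for each $j$. ∎

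## IV. AN AMORTIZED SEARCH FOR VIOLATED CONSTRAINTS

We consider the following task, which has public parameters $N\ge1$ and $M\ge2$ and consists of at most $N$ stages. The processors maintain a public total weight $\Lambda$, initially zero. At stage $k$ they receive a shared vector $s^k\in[-2,2]^m$ and a public target $M_k\in(\Lambda,M]$. Both may depend on everything that has happened before.

The processors must assign to $s^k$ a public weight $\lambda_k\in[0,M_k-\Lambda]$, which is added to $\Lambda$. The stage must end either with $\Lambda=M_k$ or with a public index $j$ such that $s^k_j<0$. After every stage, the weights assigned so far are to satisfy

$$U_j:=1+\sum_k\lambda_ks^k_j\ge0,\qquad j=1,\dots,m. \tag{4.1}$$

In our application, $s^k$ is the vector of slacks at a trial point. We think of $U_j$ as a reserve that constraint $j$ has accumulated. A violation that is small compared with the reserve can safely be overlooked, so we sample each constraint at a rate inversely proportional to a conservative estimate of its reserve. A sampled constraint either is violated, which ends the stage, or gives evidence that its reserve is growing. Since no reserve can exceed $1+2M$, the second outcome cannot occur too often.

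### The Search Procedure

Let $\ell\ge A\log(4mN\log M)$ be an integer, where $A$ is a sufficiently large absolute constant. For each $j$ we keep a public scale $w_j$ and a public counter $c_j$. Initially $w_j=1/(2\ell)$ and $c_j=0$. These variables are carried from one stage to the next.

At the start of stage $k$, apply Lemma 3.2(i) to the vector $(s^k_j/w_j)_j$, with $\alpha=1/(M\sqrt m)$ and $\beta=4\ell\sqrt m\,2^N$. Set $\theta=1/(\sigma\sqrt m)$ and $\lambda_k=0$. Then repeat the following *trial*.

(a) Replace $\theta$ by $\min\{\theta,M_k-\Lambda\}$. Apply Lemma 3.3 to the vector with coordinates $p_j=\theta s^k_j/w_j$, obtaining a set $J$.

(b) If $s^k_j<0$ for some $j\in J$, the trial is *rejected*. For every such $j$, halve $w_j$ and set $c_j=0$. End the stage and return one such index.

(c) Otherwise the trial is *accepted*. Add $\theta$ to $\lambda_k$ and to $\Lambda$. For each $j\in J$, increase $c_j$ by one; if it reaches $121\ell$, double $w_j$ and set $c_j=0$. If $\Lambda=M_k$, end the stage. If not, double $\theta$ and begin another trial.

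The procedure aborts if ever $2\ell w_j>1+2M$ for some $j$.

Each scale is halved at most once per stage, so $w_j\ge2^{-N}/(2\ell)$. This justifies the choice of $\beta$ above. It also gives $|p_j|\le4\ell M2^N$, so Lemma 3.3 applies when $A$ is large enough.

The initial value of $\theta$ in a stage is at least $1/(160\ell m2^N)$. Hence the total number of trials is at most

$$T=N\big(N+2+\log(160\ell mM)\big).$$

For large $A$ we have $20mT\le e^\ell$.

**PROPOSITION 4.1.** *With ideal tests, and for every adaptive choice of the vectors and targets, the following hold.*

(i) *With probability at least $9/10$, the procedure does not abort and (4.1) holds throughout.*

(ii) *The expected number of tests, over all stages together, is $O(\ell^2(m\log M+N))$.*

*Proof.* Number the trials consecutively across stages. The vector $p$ of a trial is determined before its set $J$ is drawn. We write $p_j^+=\max\{p_j,0\}$ and $p_j^-=\max\{-p_j,0\}$.

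(i) Fix an index $j$ and a trial number $t$. We define two processes, indexed by $r\ge t$, which start from the value one and stay constant after the procedure ends.

The first is

$$Z_r=\exp\Big(\sum p_j^-\Big),$$

where the sum is over trials $t,\dots,r$, provided that $j$ has not been sampled with a negative sign in any of them. Otherwise $Z_r=0$. By (3.2), the conditional probability of avoiding such a sample in one trial is at most $e^{-p_j^-}$. Thus $Z_r$ is a supermartingale.

The second is

$$Y_r=\exp\Big(\sum\big(\mathbf 1\{j\in J\}-40p_j^+\big)\Big),$$

where the sum is over the accepted trials among $t,\dots,r$. A trial with $p_j\le0$ leaves this process unchanged. If $p_j>0$, acceptance depends only on the other coordinates, and is therefore conditionally independent of the event $\{j\in J\}$. Moreover, (3.2) gives

$$E\,e^{\mathbf 1\{j\in J\}}\le1+20(e-1)p_j\le e^{40p_j}.$$

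Thus $Y_r$ is also a supermartingale.

By the maximal inequality for nonnegative supermartingales, each process exceeds $e^\ell$ with probability at most $e^{-\ell}$. With probability at least $1-2mTe^{-\ell}\ge9/10$, none of them does, for any $j$ and $t$. We assume this from now on.

For a fixed $j$, divide the trials into *epochs*, each ending with a trial that changes $w_j$. (The last epoch may be unfinished.) We claim that

$$U_j\ge2\ell w_j\quad\text{at the beginning of every epoch.} \tag{4.2}$$

This holds initially. Consider an epoch that has scale $w$ and satisfies (4.2). An accepted trial changes $U_j$ by $wp_j$, and a rejected trial does not change it. A negative sample of $j$ would end the epoch with a rejection, so the bound on $Z$ gives $\sum p_j^-\le\ell$ over the accepted trials of the epoch. Consequently

$$U_j\ge\ell w>0\quad\text{throughout the epoch.} \tag{4.3}$$

If the epoch ends with a halving, (4.3) is exactly (4.2) for the new scale $w/2$. If it ends with a doubling, then $j$ was sampled in $121\ell$ accepted trials. The bound on $Y$ gives $121\ell-40\sum p_j^+\le\ell$, that is, $\sum p_j^+\ge3\ell$ over the accepted trials. Hence

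$$U_j\ge2\ell w-\ell w+3\ell w=2\ell(2w).$$

This proves (4.2), and (4.3) then gives (4.1). Since $U_j\le1+2M$, inequality (4.2) also shows that the procedure does not abort.

(ii) Here we do not condition on the event used in part (i). For trial $t$, let $\mu_t^\pm=\sum_j\min\{1,p_j^\pm\}$. In the first trial of a stage, $\sum_j|p_j|\le\sqrt m\|p\|\le1$. From one trial of a stage to the next, $\theta$ at most doubles and no scale decreases, so $\mu^\pm$ at most doubles. A rejected trial either is the first of its stage or follows an accepted one. Therefore

$$\sum_t\mu_t^\pm\le N+3\sum_{t\text{ accepted}}\mu_t^\pm. \tag{4.4}$$

We begin with the negative parts. Let $a_t$ be the conditional probability that trial $t$ is accepted. Independence and (3.2) give $a_t\le e^{-\mu_t^-}$, and hence $a_t\mu_t^-\le1-a_t$. It follows that $E\sum_{t\text{ accepted}}\mu_t^-$ is at most the expected number of rejections, which is at most $N$. By (4.4),

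$$E\sum_t\mu_t^-\le4N. \tag{4.5}$$

If $H$ is the total number of halvings, then (3.2) and (4.5) give $EH\le80N$.

We turn to the positive parts. Because of the rule for aborting, there are at most $H+m(1+\log(1+2M))$ doublings. The number of epochs, summed over $j$, is therefore $O(H+m\log M)$. Each epoch contains at most $121\ell$ increments of its counter. The total number $X$ of increments thus satisfies

$$EX=O(\ell(m\log M+N)). \tag{4.6}$$

Acceptance is conditionally independent of the sampling of the positive coordinates. The conditional expectation of the number of increments in trial $t$ is therefore at least $a_t\mu_t^+$. Using (4.4) again, we obtain

$$E\sum_t\mu_t^+\le N+3EX. \tag{4.7}$$

It remains to count the trials. Set aside the last trial of every stage. The remaining trials are all accepted, and at most $X$ of them have $J\ne\emptyset$.

If $\sigma=\alpha$, the stage has only one trial. Otherwise, along the remaining trials of the stage, $\max_j|p_j|$ starts above $1/(40m)$. It never decreases, because $\theta$ doubles and no scale more than doubles. It doubles after every trial with $J=\emptyset$, and once it reaches one, $J$ cannot be empty. Hence there are at most $X+O(N\log(2m))$ trials in all.

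By Lemma 3.3, trial $t$ uses $O(\ell(1+\mu_t^++\mu_t^-))$ tests in conditional expectation. Starting a stage takes $O(\ell)$ tests. The result now follows from (4.5)–(4.7). ∎

## V. AN ALMOST OPTIMAL PROTOCOL FOR PROBLEMS WITH MANY CONSTRAINTS

We first treat a minimax problem. Let $h_1,\dots,h_m:[0,1]^n\to[0,1]$ be functions, each a sum of continuous convex terms known to the individual processors. Let $h=\max_jh_j$, and let $h^*$ be the minimum of $h$. We seek a point at which $h\le h^*+\varepsilon$.

We work with points $y=(x,t)$ in $\mathbb R^d$, where $d=n+1$, and call $t$ the *height* of $y$. We need the following facts about a convex body $Q\subset\mathbb R^d$ whose uniform distribution has mean zero and identity covariance.

(a) The body $Q$ contains the centered ball of radius one and is contained in the centered ball of radius $d+1$ (Kannan *et al.*, 1995).

(b) For every unit vector $u$, the part of $Q$ on which $\langle u,y\rangle\le1/10$ has at most $3/4$ of the volume of $Q$. Indeed, the part on which $\langle u,y\rangle\le0$ has a fraction at most $1-1/e$ (Grünbaum, 1960). The density of $\langle u,y\rangle$ is log-concave with variance one, and is therefore at most one (Lovász and Vempala, 2007).

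### The Protocol

The processors run a single copy of the search procedure of Section IV. At stage $k$ they choose a public point $z_k$ and a public level $\tau_k$, and submit the shared vector

$$s^k_j=\tau_k-h_j(z_k).$$

The weights returned by the search define a public point

$$(\bar x,b)=\frac{(0,2)+\sum_k\lambda_k(z_k,\tau_k)}{1+\Lambda}. \tag{5.1}$$

Convexity gives $(1+\Lambda)(b-h_j(\bar x))\ge2-h_j(0)+\sum_k\lambda_ks^k_j\ge U_j$. Thus, as long as (4.1) holds,

$$h(\bar x)\le b. \tag{5.2}$$

The processors also maintain a public polytope $G$, initially $[0,1]^n\times[0,2]$. The stages are grouped into phases $r=1,2,\dots$.

At the start of a phase, let $b_0$ be the current value of $b$, and remove from $G$ all points of height greater than $b_0$. Let $a$ be the least height in $G$, and set

$$D=b_0-a,\qquad \tau=a+D/2.$$

The protocol stops and returns $\bar x$ if a phase starts with $D\le\varepsilon$, or if at any time $\operatorname{vol}G<(\varepsilon/2)^d$. Phase $r$ consists of repetitions of the following stage.

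1. Let $Q=G\cap\{t\le\tau\}$. Let $y_0=(z,t_0)$ be its center of gravity and $V$ its covariance matrix. Run one stage of the search with $z_k=z$, $\tau_k=\tau$, and target $2^r-1$. If the target is reached, the phase ends.

2. Otherwise the search returns an index $j$ with $h_j(z)>\tau$. The point $z$ is interior to the cube, and each processor chooses a subgradient of its own term of $h_j$ at $z$. Their sum $\gamma$ is a subgradient of $h_j$, and the vector $v=V^{1/2}(\gamma,-1)$ is shared. Using Lemma 3.2, the processors find a public $\hat v$ with
$$\|\hat v-v\|\le\frac{\|v\|}{100(d+1)}. \tag{5.3}$$

3. They *cut* $G$, keeping the points $y$ that satisfy
$$\langle\hat v,V^{-1/2}(y-y_0)\rangle\le\|\hat v\|/10. \tag{5.4}$$
If the least height in $G$ is now at least $a+D/4$, the phase ends.

**PROPOSITION 5.1.** *Let $0<\varepsilon\le1/2$, and let $\ell=\lceil A'\log(4mn\log(1/\varepsilon))\rceil$ for a sufficiently large absolute constant $A'$. The protocol can be implemented with*

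$$O\big(\big[(m+n)\ell^3\log K+n^2\log(nK)\big]\log(1/\varepsilon)\big)$$

*bits per link, in such a way that $h(\bar x)\le h^*+\varepsilon$ with probability at least $2/3$.*

*Proof.* We first assume that the tests are ideal.

*Number of phases.* During phase $r$, the number $b$ is a convex combination of $b_0$ and $\tau$, so $b\le b_0$. At the start of the phase, $1+\Lambda\le2^{r-1}$. If the target is reached, at least half of the weight in (5.1) was added during this phase, and so $b\le(b_0+\tau)/2=b_0-D/4$. If the phase ends in Step 3, the least height has risen by at least $D/4$.

In either case the next value of $D$ is at most $3D/4$. There are thus at most $R=\lceil\log_{4/3}(2/\varepsilon)\rceil$ phases, and we may take $M=2^R$.

*Number of stages.* At the start of any stage, $G$ contains a point $y_1$ of height less than $a+D/4$. For every $y\in G$, the point $(2y_1+y)/3$ then has height at most $\tau$. Therefore

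$$y_1\in Q,\qquad G\subset y_1+3(Q-y_1), \tag{5.5}$$

and in particular $\operatorname{vol}G\le3^d\operatorname{vol}Q$.

By fact (b), each cut multiplies the volume of $Q$ by at most $3/4$. If a phase has $q\ge1$ cuts, then just before the last of them the volume of $G$ is at most $3^d(3/4)^{q-1}$ times its volume at the start of the phase. The volume of $G$ never increases, and it is at least $(\varepsilon/2)^d$ before every cut. If there are $q^*$ cuts in all, it follows that

$$(\varepsilon/2)^d\le2\cdot3^{dR}(3/4)^{q^*-R}.$$

Hence $q^*=O(n\log(1/\varepsilon))$. Each phase has at most one stage without a cut, so we may take $N=O(n\log(1/\varepsilon))$. These bounds on $M$ and $N$ hold whether or not (4.1) does. For large $A'$, the integer $\ell$ meets the requirement of Section IV.

*Validity of the cuts.* Let $y=(x,t)\in G$ satisfy $t\ge h(x)$. In Step 2 we have

$$t\ge h_j(z)+\langle\gamma,x-z\rangle>t_0+\langle\gamma,x-z\rangle,$$

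which means that $\langle v,V^{-1/2}(y-y_0)\rangle<0$. By (5.5), $y=3y_2-2y_1$ with $y_1,y_2\in Q$. Fact (a) then gives $\|V^{-1/2}(y-y_0)\|\le5(d+1)$. Using (5.3), we obtain

$$\langle\hat v,V^{-1/2}(y-y_0)\rangle\le\|v\|/20\le\|\hat v\|/10.$$

Thus $y$ survives the cut. Consequently $G$ always contains the set $\{(x,t):h(x)\le t\le b_0\}$.

*Accuracy.* Let $x^*$ minimize $h$, and suppose that $b_0>h^*+\varepsilon$. Then $(x^*,h^*)\in G$, so $D>\varepsilon$. By convexity, $h\le h^*+\varepsilon/2$ on the cube $(1-\varepsilon/2)x^*+(\varepsilon/2)[0,1]^n$. Hence $G$ contains the product of this cube with $[h^*+\varepsilon/2,\,h^*+\varepsilon]$, a set of volume $(\varepsilon/2)^d$. Neither stopping rule can therefore apply.

It follows that $b\le b_0\le h^*+\varepsilon$ when the protocol stops. By (5.2) and Proposition 4.1(i), the output is correct with probability at least $9/10$.

*Communication.* To apply Lemma 3.2 in Step 2, we need public bounds on $\|v\|$. The function $y\mapsto\langle(\gamma,-1),y-y_0\rangle$ is at most 3 on $Q$, because $\langle\gamma,x-z\rangle\le h_j(x)-h_j(z)\le1$. The inner ball in fact (a) then gives $\|v\|\le3$.

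The outer ball shows that $Q$ has width at most $2(d+1)\|v\|$ in the direction $(\gamma,-1)$. On the other hand, $Q$ has diameter at most $2\sqrt d$ and volume at least $(\varepsilon/6)^d$. Hence

$$\|v\|\ge\alpha:=\frac{(\varepsilon/6)^d}{2(d+1)(4\sqrt d)^{d-1}}.$$

With this $\alpha$ and $\beta=3$, Lemma 3.2(i) uses $O(\ell)$ tests and returns $\sigma<40\|v\|$. Lemma 3.2(ii), with $\rho=1/(4000(d+1))$, then yields (5.3) using $O(n\log(nK))$ bits. Over all stages, these transmissions total $O(n^2\log(nK)\log(1/\varepsilon))$ bits.

By Proposition 4.1(ii), the expected number of tests in the whole protocol is bounded by a public quantity

$$B=O\big(\ell^2(m+n)\log(1/\varepsilon)\big).$$

Each test, together with the additional communication of Lemma 3.3, costs $O(\ell\log K)$ bits.

*Actual tests.* Finally, we run the protocol with the tests of Lemma 3.1, and terminate it if it attempts more than $10B$ tests or more than $N$ stages. This enforces the stated bound on communication.

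By Markov's inequality, the ideal execution exceeds $10B$ tests with probability at most $1/10$. The actual and ideal executions coincide until a test errs. An error occurs among the first $10B$ tests with probability at most $10Be^{-\ell}$, which is at most $1/10$ for large $A'$. The total probability of failure is therefore at most $3/10$. ∎

We now return to problem (1.1). Let $\eta=\varepsilon/4$, and consider the $m+1$ functions

$$\varphi_0=\eta f,\qquad \varphi_j=\eta f+g_j,\quad j=1,\dots,m.$$

Each is a sum of convex terms known to the individual processors, and the functions $(\varphi_j+2)/4$ take values in $[0,1]$. At an optimal solution of (1.1), we have $\max_j\varphi_j=\eta f^*$.

Apply Proposition 5.1 to the functions $(\varphi_j+2)/4$, with accuracy $\varepsilon^2/16$. With probability at least $2/3$, this gives a point $\bar x$ such that $\varphi_j(\bar x)\le\eta f^*+\eta\varepsilon$ for every $j$. For $j=0$ this says that $f(\bar x)\le f^*+\varepsilon$. For $j\ge1$ it gives

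$$g_j(\bar x)\le\eta\big(f^*-f(\bar x)\big)+\eta\varepsilon\le3\eta<\varepsilon.$$

Thus $\bar x$ is an $\varepsilon$-solution, and we have established our main result.

**PROPOSITION 5.2.** *For every connected network of $K\ge2$ processors with shared randomness, all $m,n\ge1$, and $0<\varepsilon\le1/2$,*

$$C(m,n;\varepsilon)=O\Big(\Big[(m+n)\log^3\!\Big(4mn\log\frac1\varepsilon\Big)\log K+n^2\log(nK)\Big]\log\frac1\varepsilon\Big).$$

*The point produced by the protocol is known to all processors.*

Suppose that the network is a tree, that $m\ge n^2$, that $\varepsilon\le1/4$, and that $K$ and $1/\varepsilon$ are bounded by a fixed polynomial in $m$. Then Propositions 2.1 and 5.2 show that $C(m,n;\varepsilon)$ equals $m$ up to a factor polylogarithmic in $m$.

## VI. POSSIBLE EXTENSIONS AND OPEN QUESTIONS

1. The proof of Proposition 5.1 also gives an oracle bound for a single processor. It minimizes $\max_jh_j$ within $\varepsilon$, with probability at least $2/3$, using $O((m+n)\ell^3\log(1/\varepsilon))$ scalar evaluations of signed combinations $\sum_j\xi_jh_j(z)$ and $O(n\log(1/\varepsilon))$ subgradients of individual functions. For affine functions, this amounts to $(m+n^2)\log(1/\varepsilon)$ adaptive linear measurements of the $m(n+1)$ coefficients, up to the factor $\ell^3$.

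2. We do not know whether deterministic protocols can avoid the product $mn$ when $1/\varepsilon$ is polynomial in $m$ and $n$. Our protocol relies on a cheap test of whether a long shared vector is nearly zero. Deterministically, such a test is at least as hard as testing the equality of two strings. We suspect that randomization is essential.

3. The logarithmic factors in Proposition 5.2 can probably be reduced. A more interesting question is whether the cost per constraint must grow in proportion to $\log(1/\varepsilon)$ when $n$ is large. In our protocol, this factor counts the doublings of a reserve.

4. The constraints in (1.1) say that a shared vector belongs to an orthant. The orthant could be replaced by any publicly known convex cone in $\mathbb R^m$, such as a cone of positive semidefinite matrices. The coordinates of the orthant are used essentially only in Section IV. It remains open whether every cone admits an analog of Proposition 4.1 with cost nearly linear in $m$.
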